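# On Tightening the Standard Relaxation of Min-Max Integer Bilevel Programs over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketkov and Prokopyev proved that, unless $\Delta_2^P=\Sigma_2^P$, no polynomial-time algorithm with a mixed-integer linear programming (MILP) oracle uniformly improves the lower or the upper bound obtained from the single-level relaxation of a min-max integer bilevel linear program. We determine how far this result extends in the following setting. The follower has $n$ variables over a fixed finite domain. Its constraints, which the leader switches on and off, come from a fixed finite language containing equality and constants.

Assuming $\Delta_2^P\ne\Sigma_2^P$, the two bounds have different thresholds. The upper bound can be uniformly improved exactly when the follower's *optimization* problem is polynomially solvable. The lower bound can be uniformly improved exactly when the follower's *feasibility* problem is polynomially solvable. In the latter case, a fraction $2^{-O(\log^3 n)}$ of the relaxation gap can be closed, however large the objective coefficients are. For languages with a near-unanimity polymorphism, the fraction is $\Omega(1/n)$. This exponent is optimal for stable set constraints, under the same complexity assumption. The main tool is a quantitative strengthening of the recent dichotomy theorem for ideal membership over constraint languages.

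## 1 Introduction

In a *bilevel program*, a leader commits to a decision, and a follower answers by solving an optimization problem that depends on it; see the survey [16]. We study *min-max integer bilevel linear programs* (IBLPs):

$$[\mathbf{IBLP}]:\qquad z^*:=\min_{\mathbf x\in X}\Big\{\mathbf a^\top\mathbf x+\max_{\mathbf y\in Y(\mathbf x)}\mathbf d^\top\mathbf y\Big\}.$$

Here $X$ and $Y(\mathbf x)$ consist of the binary vectors that satisfy rational systems $\mathbf{Hx}\le\mathbf h$ and $\mathbf{Lx}+\mathbf{Fy}\le\mathbf f$, respectively. We assume throughout:

**A1.** The set $X$ is nonempty, and so is $Y(\mathbf x)$ for each $\mathbf x\in X$.

Computing $z^*$ is $\Sigma_2^P$-hard [13]; see [11] for a recent complexity framework for bilevel problems. Exact methods therefore work with bounds on $z^*$, obtained by solving MILPs.

### 1.1 Single-Level Relaxation

The *single-level relaxation* (SLR) lets the leader choose $\mathbf y$ as well:

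$$[\mathbf{SLR}]:\qquad z_{SLR}:=\min\{\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y:\ \mathbf x\in X,\ \mathbf y\in Y(\mathbf x)\}.$$

Evaluating an SLR-optimal leader decision against the follower's best response gives a value $\hat z_U$, and $z_{SLR}\le z^*\le\hat z_U$.

A bound is *MILP-oracle computable* if a polynomial-time algorithm with a MILP oracle computes it. A valid bound *uniformly improves* another on a class of instances if it is strictly better whenever the other is not tight. A bound that has no MILP-oracle computable uniform improvement is called *provably best*.

Building on ideas from [6, 14], Ketkov and Prokopyev [15, Sections 3.2–3.3] show that both $z_{SLR}$ and $\hat z_U$ are provably best for min-max IBLPs, unless $\Delta_2^P=\Sigma_2^P$. They leave open which structural conditions make improvements possible. We address a quantitative form of this question:

> **[Q]:** For which kinds of follower constraints do the SLR-based bounds remain provably best? When the lower bound does not, how much of the gap $z^*-z_{SLR}$ can be closed?

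We say that $\beta_L$ *closes a fraction $\gamma$ of the gap* on a class if, for each of its instances,

$$z_{SLR}+\gamma\,(z^*-z_{SLR})\le\beta_L\le z^*.$$

We describe the follower's constraints by a *constraint language*. The languages with tractable feasibility and optimization problems are known [4, 24, 17].

The closest earlier work on the technical side concerns *ideal membership*, that is, testing whether a polynomial vanishes on all solutions of a constraint system. Its study for constraint languages was initiated by Mastrolilli [19] and developed by Bulatov and Rafiey [5]. A recent preprint [8] proves that the bounded-degree problem is polynomially solvable for every Taylor language (defined in Section 2).

In degree one, the result of [8] tests whether $\mathbf d^\top\mathbf y$ is *exactly* constant on $Y(\mathbf x)$. This would allow a non-tight $z_{SLR}$ to be raised by one unit when the objective is integral. However, one unit can be an exponentially small part of the gap. For [Q], we need to understand objectives that are *nearly* constant.

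### 1.2 Our Contributions

We divide the finite languages containing equality and constants into *hard*, *intermediate* and *easy* ones. For hard languages, feasibility is NP-hard. For intermediate languages, feasibility is polynomially solvable but optimization is NP-hard. For easy languages, both are polynomially solvable. Below, $n$ is the number of the follower's finite-domain variables, and all negative results assume $\Delta_2^P\ne\Sigma_2^P$.

- The lower bound is provably best for every hard language (Theorem 1). The upper bound is provably best for every hard or intermediate language, even when it is uniquely defined (Theorem 2). For easy languages, $z^*$ itself is MILP-oracle computable (Theorem 3).
- For every intermediate language, one linear program estimates the range of the follower's objective within a factor $2^{O(\log^3 n)}$. The factor is $O(n)$ if the language has a near-unanimity polymorphism (Theorem 4). The reciprocal fractions of the gap can be closed with a MILP oracle (Theorem 5).
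- For each intermediate language, some constant fraction below one cannot be closed. For stable set constraints, no fraction $n^{-1+\delta}$ with fixed $\delta\in(0,1)$ can be closed (Theorem 6).

| Follower language | Fraction of $z^*-z_{SLR}$ that can be closed | Upper bound $\hat z_U$ |
|---|---|---|
| Hard | none | provably best |
| Intermediate | at least $2^{-O(\log^3 n)}$, bounded away from $1$ | provably best |
| Intermediate, near-unanimity | $\Omega(1/n)$ | provably best |
| Stable set | $n^{-1+o(1)}$ | provably best |
| Easy | $1$ | improvable to $z^*$ |

*Table 1: Results for MILP-oracle computable bounds. Negative entries assume $\Delta_2^P\neq\Sigma_2^P$.*

Theorem 4 is the main technical contribution. Theorems 1–3 and 6 combine reductions in the spirit of [15] with established tools from constraint satisfaction and hardness of approximation.

Section 2 defines the model. Section 3 treats the provably best and the exactly solvable cases. Section 4 constructs the improved lower bound and examines its limits, and Section 5 concludes.

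**Notation.** We write $[k]:=\{1,\dots,k\}$, and $\delta_u$ for the unit mass at $u$. For a function $f$ on a finite set $A$, let $\operatorname{osc}_A f:=\max_A f-\min_A f$. The letter $C$ denotes constants that depend only on the language and may change from line to line.

## 2 Follower Constraint Languages

Fix a set $D$ with $q\ge2$ elements. A *language* $\Gamma$ is a finite set of nonempty relations on $D$ that contains equality and every singleton $\{b\}$. A *$\Gamma$-system* is a finite list of constraints $(u_{i_1},\dots,u_{i_r})\in P$ with $P\in\Gamma$. A function $f(\mathbf u)=\sum_i f_i(u_i)$ is called *separable*.

The class $\mathcal C(\Gamma)$ consists of the following instances of [**IBLP**] satisfying **A1**. The set $X$ and the vectors $\mathbf a,\mathbf d$ are arbitrary. The follower chooses $\mathbf u\in D^n$, where $n\ge2$. This choice is encoded by binary variables $y_{i,b}$ with $\sum_b y_{i,b}=1$.

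Each follower constraint $(u_{i_1},\dots,u_{i_r})\in P$, with $P\in\Gamma$, is *activated* by a specified leader variable $x_k$ through the inequalities

$$\sum_{s=1}^r y_{i_s,b_s}\le r-x_k\qquad\forall\,(b_1,\dots,b_r)\in D^r\setminus P.$$

Thus the follower maximizes the separable function $f(\mathbf u)=\mathbf d^\top\mathbf y$ over the solution set $R(\mathbf x)\subseteq D^n$ of the active constraints.

A *polymorphism* of a set of relations is a map $t:D^p\to D$ that, applied coordinatewise, preserves each relation. Because singletons are present, $t(b,\dots,b)=b$.

- The map $t$ is *cyclic* if $p\ge2$ and rotating its arguments does not change its value.
- It is a *near-unanimity* operation if $p\ge3$ and it returns $b$ whenever at least $p-1$ arguments equal $b$.

A set of relations is *Taylor* if it has a cyclic polymorphism. We use four known results. In F1 and F2, $\Gamma'$ is any set of relations on $D$, possibly infinite, that contains equality and the singletons.

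**F1** ([3]; see also [25, Section 4]). If $\Gamma'$ is Taylor, it has a cyclic polymorphism of every prime arity $p>q$. Otherwise, there are $D_0\subseteq D$ and a surjection $\phi:D_0\to\{0,1\}$ such that the coordinatewise preimage $\phi^{-1}(P)$ of every Boolean relation $P$ is preserved by all polymorphisms of $\Gamma'$.

**F2** ([10]). A nonempty relation preserved by all polymorphisms of $\Gamma'$ is a projection of the solution set of a $\Gamma'$-system.

**F3** ([4, 24]). For a Taylor language $\Gamma$, feasibility of $\Gamma$-systems is decidable in polynomial time.

**F4** ([17], with F3). Suppose that some probability distribution on the $p$-ary cyclic polymorphisms $t$ of a language $\Gamma$ satisfies
$$\Pr[t(b_1,\dots,b_p)=c]=|\{s:b_s=c\}|/p\qquad\forall\, b_1,\dots,b_p,c\in D.$$
Then rational separable functions can be maximized over $\Gamma$-systems in polynomial time. The algorithm deletes the values that occur in no solution and then solves a linear program, so the coefficients may be encoded in binary.

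Let $\Gamma^{\rm opt}\supseteq\Gamma$ consist of all projections of sets of maximizers of rational separable functions over feasible $\Gamma$-systems. Every nonempty projection of the solution set of a $\Gamma^{\rm opt}$-system again belongs to $\Gamma^{\rm opt}$. To see this, join the underlying $\Gamma$-systems and add their objectives. Since all summands can be maximized simultaneously, the maximizers of the sum are exactly the simultaneous maximizers.

**Definition 1.** A language $\Gamma$ is *hard* if it is not Taylor, *easy* if $\Gamma^{\rm opt}$ is Taylor, and *intermediate* otherwise.

For example, let $D=\{0,1\}$, and add equality and the singletons in each case.

- The partitioning constraint $u_1+u_2+u_3=1$ is hard, since its only polymorphisms are projections.
- The precedence constraint $u_1\le u_2$ is easy, since sets of maximizers are closed under coordinatewise minimum.
- The *stable set language*, given by $u_1+u_2\le1$, is intermediate. It is preserved by the ternary majority, a cyclic near-unanimity operation. On the other hand, the maximum stable sets of a triangle form the partitioning constraint.

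Ternary Horn clauses and ternary parity equations also give intermediate languages. On $D=\{0,\dots,q-1\}$, all two-variable linear inequalities are preserved by the median, which is a cyclic near-unanimity operation.

## 3 Provably Best Bounds

We use the following form of the $\Sigma_2^P$-complete problem QSAT$_2$: given a 3-CNF formula $\psi(\boldsymbol\xi,\boldsymbol\zeta)$ with $m$ clauses, is there $\boldsymbol\xi$ for which $\psi(\boldsymbol\xi,\cdot)$ is unsatisfiable? Deciding it in polynomial time with a MILP oracle would imply $\Delta_2^P=\Sigma_2^P$.

**Lemma 1.** *Let $\Gamma$ be hard or intermediate. There are distinct $b_0,b_1\in D$ with the following property. For each of (a) and (b) below, one can construct from $\psi$, in polynomial time, a $\Gamma$-system and an integer-valued separable function $F$ satisfying it. Here $R_{\boldsymbol\xi}$ denotes the set of solutions with $u_i=b_{\xi_i}$ for every index $i$ of $\boldsymbol\xi$.*

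*(a) Each $R_{\boldsymbol\xi}$ contains a point with $F=0$. The maximum of $F$ on $R_{\boldsymbol\xi}$ is $1$ if $\psi(\boldsymbol\xi,\cdot)$ is satisfiable, and $0$ otherwise. If $\Gamma$ is hard, then also $F\ge0$.*

*(b) Each $R_{\boldsymbol\xi}$ is nonempty. The maximum of $F$ on it equals the largest number of simultaneously satisfiable clauses of $\psi(\boldsymbol\xi,\cdot)$. Moreover, $F\ge-Cm$.*

*Proof.* Apply F1 to $\Gamma$ if it is hard, and to $\Gamma^{\rm opt}$ otherwise. Choose $b_c\in\phi^{-1}(c)$ for $c=0,1$.

For each of the eight sign patterns of a clause, consider the four-variable Boolean relation "$v=0$ or the clause is true". By F2, its preimage under $\phi$ is a projection of the set of maximizers of a separable function over a fixed $\Gamma$-system. We call this system a *gadget*. Scale and shift its objective so that it is integer-valued with maximum $0$. If $\Gamma$ is hard, take the objective to be identically zero.

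Introduce one $D$-valued variable for each variable of $\psi$, and attach a fresh gadget to each clause by equality constraints.

For (a), let all gadgets share one variable $u_v$. Let $F$ be the sum of the gadget objectives and the indicator of $u_v\in\phi^{-1}(1)$. Taking $u_v=b_0$ allows all gadgets to attain their maxima, which gives $F=0$. Furthermore, $F\le1$ on all solutions. Equality holds exactly when all gadgets attain their maxima and $\phi(u_v)=1$. This is possible in $R_{\boldsymbol\xi}$ exactly when $\psi(\boldsymbol\xi,\cdot)$ is satisfiable.

For (b), give each clause its own variable $u_v$ and its own indicator term. Extend $\phi$ arbitrarily to $D$, so that every solution decodes to a Boolean assignment. A clause contributes an integer at most $1$, and it contributes $1$ only if the decoded assignment satisfies it. Conversely, every Boolean assignment extends to a solution in which satisfied clauses contribute $1$ and the others contribute $0$. Since there are only eight gadgets, each contribution is at least $-C$. ∎

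Part (a) also shows that optimization is NP-hard for these languages. Fixing $u_v=b_1$ shows that feasibility is NP-hard for hard languages.

### 3.1 Lower Bounds

**Theorem 1.** *If $\Gamma$ is hard, then $z_{SLR}$ is provably best on $\mathcal C(\Gamma)$, unless $\Delta_2^P=\Sigma_2^P$.*

*Proof.* Use Lemma 1(a). The leader has binary variables $s,x_{i,0},x_{i,1}$ subject to
$$s=1,\qquad x_{i,0}+x_{i,1}=s\quad\text{for each index } i \text{ of }\boldsymbol\xi.\tag{1}$$
The variable $s$ activates the whole $\Gamma$-system, and $x_{i,c}$ activates $u_i=b_c$. Take $\mathbf a=\mathbf 0$ and $f=F$.

Then **A1** holds and $z_{SLR}=0$. Moreover, $z^*=0$ for a "yes" instance of QSAT$_2$, and $z^*=1$ otherwise. Hence a uniform improvement of $z_{SLR}$ is positive exactly on the "no" instances. ∎

### 3.2 Upper Bounds

**Theorem 2.** *Let $\Gamma$ be hard or intermediate. Unless $\Delta_2^P=\Sigma_2^P$, the bound $\hat z_U$ is provably best on the instances of $\mathcal C(\Gamma)$ in which both the SLR optimum and the follower's response to it are unique.*

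*Proof.* Start from the construction in the preceding proof, which Lemma 1(a) provides for both kinds of languages. Replace $s=1$ in (1) by $s+\bar s=1$, and add a follower variable $w$. Let $s$ also activate $w=b_0$. Let $\bar s$ activate $u_i=b_0$ for all follower variables other than $w$.

Let $K$ be one plus the maximum of $|F|$ over all assignments, which is easy to compute because $F$ is separable. Put $F_0:=F(b_0,\dots,b_0)$. Define $f_w(b_0)=0$, $f_w(b_1)=2K$, and $f_w=K$ elsewhere. The objective is
$$(1-F_0-2K)\,\bar s+F(\mathbf u)+f_w(w).$$

There is exactly one leader decision with $\bar s=1$. For it, the objective equals $1-2K+f_w(w)$. This has a unique minimizer, of value $1-2K$, and a unique maximizer, of value $1$. When $s=1$, the objective is at least $1-K$.

Both uniqueness requirements therefore hold, and $\hat z_U=1$. By Lemma 1(a), $z^*=0$ for a "yes" instance and $z^*=1$ otherwise. A uniform improvement of $\hat z_U$ thus decides QSAT$_2$. ∎

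### 3.3 Easy Languages

Theorem 2 extends to no further language. The separation argument below is a version of a standard one for valued constraints; see [18].

**Theorem 3.** *If $\Gamma$ is easy, then the follower's problem is polynomially solvable, and $z^*$ is MILP-oracle computable on $\mathcal C(\Gamma)$.*

*Proof.* Let $t_0$ be a $p$-ary cyclic polymorphism of $\Gamma^{\rm opt}$. Identify a map $t:D^p\to D$ with the 0–1 vector that records, for all $\mathbf b$ and $c$, whether $t(\mathbf b)=c$. Let $\bar t$ be the average of the vectors of the $p$ projections. The hypothesis of F4 says that $\bar t$ lies in the convex hull of the $p$-ary cyclic polymorphisms of $\Gamma$.

Suppose it does not. Then some rational linear function $\ell$ satisfies $\ell(t)<\ell(\bar t)$ for all these polymorphisms. Averaging $\ell$ over rotations of the arguments preserves these values, so we may assume that $\ell$ is rotation invariant.

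The $p$-ary polymorphisms of $\Gamma$ are the solutions of a $\Gamma$-system with variables indexed by $D^p$, and $\ell$ is separable in these variables. Take a maximizer of $\ell$. Its rotations $t^1,\dots,t^p$ are also maximizers. The set of maximizers belongs to $\Gamma^{\rm opt}$, so $t_0(t^1,\dots,t^p)$ is a maximizer too. This operation is cyclic. Its value is at least $\ell(\bar t)$, because projections are polymorphisms. This is a contradiction.

By F4, the objective of [**IBLP**] can be evaluated at any $\mathbf x\in X$ in polynomial time. Its values have polynomial encoding length, so binary search with NP queries finds its minimum. Each query reduces to a polynomial-size MILP. ∎

## 4 Improved Lower Bounds

At a given $\mathbf x$, the SLR underestimates the leader's cost by $\operatorname{osc}_{R(\mathbf x)}f$. We show that this quantity can be estimated without solving the follower's problem.

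### 4.1 A Linear Program for the Range of the Follower's Objective

Let $\Gamma$ be Taylor, and let $R\subseteq D^n$ be the nonempty solution set of a $\Gamma$-system. Write $R_i$ and $R_{ij}$ for its projections onto one and two coordinates. For a separable $f$, define

$$
\begin{aligned}
U_R(f):=\min_{h_{ij}:D\to\mathbb R}\ &\sum_{i=1}^n\operatorname{osc}_{R_i}\Big(f_i+\sum_{j\ne i}h_{ij}\Big)\\
\text{s.t. }\ &h_{ij}(b)+h_{ji}(c)=0\qquad\forall\, i\ne j,\ (b,c)\in R_{ij}.
\end{aligned}\tag{2}
$$

This is a polynomial-size linear program. It moves costs between pairs of variables without changing $f$ on $R$, much like the reparametrizations used in max-sum problems [23]. Consequently, $\operatorname{osc}_R f\le U_R(f)$.

For a reverse inequality, we must rule out large terms that almost cancel on $R$ but cannot be cancelled in pairs. This takes two lemmas.

For a finite monoid $M$, equip the algebra $\mathbb C[M]$ with the $\ell_1$-norm of the coefficients. This norm is submultiplicative. An action of $M$ on a set $A$ makes the space $\mathbb C^A$ of complex measures a $\mathbb C[M]$-module. Call a simple module *small* if it is a composition factor of such a module with $|A|\le q$.

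The first lemma combines two classical tools. One is the isolation method of Valiant and Vazirani [22], in the product form used in [2]. The other is Formanek's theorem [9]: for every $d$, there is a noncommutative polynomial $c_d$ without constant term whose values on $d\times d$ complex matrices are all scalar and not all zero.

**Lemma 2.** *Let $N\ge2$. Let $S_0$ be a small module, and consider a list of at most $N$ small modules $S_j$, none isomorphic to $S_0$. Then some $T\in\mathbb C[M]$ with $\|T\|\le2^{C\log^3N}$ acts as the identity on $S_0$ and as zero on every listed $S_j$. The constant depends only on $q$.*

*Proof.* There are finitely many transformation monoids on at most $q$ points. Fix bases for all their composition factors. Each $S_j$ is then given by a representation $\rho_j$ of dimension $d_j\le q$, and $\rho_j(M)$ lies in a finite set $\mathcal F$ of matrices that depends only on $q$.

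Fix a dimension $d$, and let $J_d:=\{j\ne0:d_j=d\}$. Scale $c_d$ and fix matrices $X_1,\dots,X_r$ so that $c_d(X_1,\dots,X_r)=\mathrm{Id}$.

Let $j\in J_d$. Since $S_0$ and $S_j$ are nonisomorphic simple modules, the density theorem shows that $(\rho_0,\rho_j)$ maps $\mathbb C[M]$ onto $\operatorname{End}(S_0)\times\operatorname{End}(S_j)$. Choose $T_{j,s}$ with
$$\rho_0(T_{j,s})=0,\qquad\rho_j(T_{j,s})=X_s,\qquad s\in[r].$$
The coefficients needed depend only on the set $\{(\rho_0(g),\rho_j(g)):g\in M\}\subseteq\mathcal F^2$. We may therefore take $T_{j,s}$ to have at most $|\mathcal F|^2$ terms, with coefficients from a finite set determined by $q$.

Put $Z_j:=c_d(T_{j,1},\dots,T_{j,r})$. For every $k\in J_d$, the matrix $\rho_k(Z_j)$ is scalar, and the scalar lies in a finite set $\Lambda$ determined by $q$. Let $\chi$ be a polynomial with $\chi(0)=0$ and $\chi=1$ on $\Lambda\setminus\{0\}$. Then $G_j:=\chi(Z_j)$ satisfies
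$$\|G_j\|\le C,\qquad\rho_0(G_j)=0,\qquad\rho_j(G_j)=\mathrm{Id},\qquad\rho_k(G_j)\in\{0,\mathrm{Id}\}\quad\forall k\in J_d.$$

For $k\in J_d$, the set $N_k:=\{j\in J_d:\rho_k(G_j)=\mathrm{Id}\}$ is nonempty. Suppose $2^{l-1}\le|N_k|<2^l$. A random subset of $J_d$ that contains each index independently with probability $2^{-l}$ meets $N_k$ in exactly one element with probability
$$|N_k|\,2^{-l}(1-2^{-l})^{|N_k|-1}\ge\tfrac18.$$
Draw $\lceil8\ln(2N)\rceil$ such subsets for each $l\le1+\log_2N$. By the union bound, there is a family $\mathcal J_d$ of $O(\log^2N)$ subsets such that every $N_k$ meets one of them in exactly one element.

Now take, in any order,
$$T:=\prod_{d\le q}\ \prod_{J\in\mathcal J_d}\Big(1-\sum_{j\in J}G_j\Big).$$
Every factor acts as the identity on $S_0$. On each listed module, some factor acts as zero. Finally, $\|T\|\le(1+CN)^{C\log^2N}$. ∎

A *congruence* is an equivalence relation on $R$ compatible with all polymorphisms of $\Gamma$. The equivalence relation $\theta\vee\eta$ generated by two congruences is again a congruence.

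Let $\theta_i$ be the congruence of agreeing in coordinate $i$. Let $\Theta$ be the set of congruences that contain some $\theta_i$. Each member of $\Theta$ has at most $q$ classes and is contained in at most $q^q$ congruences. In particular, $|\Theta|\le Cn$.

For a signed measure $\mu$ on $R$, or on a quotient finer than $R/\eta$, let $\pi_\eta\mu$ be the vector of its masses on the $\eta$-classes. For $\theta\in\Theta$, define
$$I_\theta:=\{\lambda\in\mathbb R^{R/\theta}:\ \pi_\alpha\lambda=0\text{ for every congruence }\alpha\supsetneq\theta\}.$$

**Lemma 3.** *For all $\theta\in\Theta$ and $\lambda\in I_\theta$, there is a signed measure $\mu$ on $R$ such that*
$$\pi_\theta\mu=\lambda,\qquad\pi_\eta\mu=0\quad\forall\eta\in\Theta\text{ with }\eta\not\subseteq\theta,\qquad\|\mu\|_1\le B\|\lambda\|_1,\tag{3}$$
*where $B=2^{C\log^3n}$. If $\Gamma$ has a near-unanimity polymorphism, one can take $B=C$.*

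*Proof.* Assume $I_\theta\ne\{0\}$. Extend each polymorphism multilinearly to measures. This extension commutes with every $\pi_\eta$.

*Step 1: a basis of products.* Take an integer basis $\lambda_1,\dots,\lambda_r$ of $I_\theta$. Choose a prime $p>q^q$ modulo which it remains linearly independent. By F1, there is a $p$-ary cyclic polymorphism $t$. Put
$$\nu_k:=t(\lambda_k,\dots,\lambda_k)=\sum_{\mathbf b\in(R/\theta)^p}\lambda_k(b_1)\cdots\lambda_k(b_p)\,\delta_{t(\mathbf b)}.$$
Since $t$ commutes with the maps $\pi_\alpha$, we have $\nu_k\in I_\theta$.

The nonconstant tuples $\mathbf b$ split into rotation orbits of size $p$, and the terms within an orbit are equal. By Fermat's little theorem, $\nu_k\equiv\lambda_k\pmod p$. Thus $\nu_1,\dots,\nu_r$ is also a basis of $I_\theta$.

These choices depend only on $R/\theta$ with its induced operations. It is a quotient of a subset of $D$, so there are finitely many possibilities, and $p\le C$. (This orbit count is classical. Cyclic polymorphisms of prime arity also underlie [8].)

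*Step 2: one congruence.* Let $\eta\not\subseteq\theta$ be any congruence, not necessarily in $\Theta$. Join two $\theta$-classes by an edge if they contain $\eta$-related tuples. The components of this graph correspond to the classes of $\theta\vee\eta\supsetneq\theta$. Hence any $\lambda\in I_\theta$ has zero mass on each component.

Routing $\lambda$ along a spanning forest gives a measure
$$\lambda^\eta=\sum_e c_e(\delta_{\mathbf u_e}-\delta_{\mathbf v_e}),$$
with fewer than $q$ terms, $(\mathbf u_e,\mathbf v_e)\in\eta$ and $|c_e|\le\|\lambda\|_1$, such that
$$\pi_\theta\lambda^\eta=\lambda,\qquad\pi_\eta\lambda^\eta=0,\qquad\|\lambda^\eta\|_1\le2q\|\lambda\|_1.\tag{4}$$

*Step 3: the near-unanimity case.* An algebra with a near-unanimity operation has a distributive lattice of congruences [20]. For each congruence $\alpha\supsetneq\theta$, let $\eta_\alpha$ be the intersection of all $\eta\in\Theta$ with $\theta\vee\eta=\alpha$. This family is nonempty, since it contains $\alpha$. Distributivity gives $\theta\vee\eta_\alpha=\alpha$, so Step 2 applies to $\eta_\alpha$.

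There are fewer than $p$ congruences $\alpha$. Apply $t$ to the measures $\lambda_k^{\eta_\alpha}$, using each at least once, and call the result $\mu_k$. Then $\pi_\theta\mu_k=\nu_k$ and $\|\mu_k\|_1\le C$. Every $\eta\in\Theta$ with $\eta\not\subseteq\theta$ contains some $\eta_\alpha$, so $\pi_\eta\mu_k=0$. Expanding $\lambda$ in the basis $(\nu_k)$ proves (3) with $B=C$.

*Step 4: separating composition factors.* We return to the general case. Let $M$ be the monoid generated by the maps $\mathbf u\mapsto t(\mathbf u,\mathbf v_2,\dots,\mathbf v_p)$ on $R$, where $\mathbf v_2,\dots,\mathbf v_p\in R$. It acts on every $V_\eta:=\mathbb C^{R/\eta}$. The complex span $I$ of $I_\theta$ is a submodule of $V_\theta$. Call a simple module *marked* if it is isomorphic to a quotient of $I$.

We claim that $V_\eta$ has no marked composition factor when $\eta\not\subseteq\theta$. By (4), the element
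$$T_k:=t(\,\cdot\,,\lambda_k^\eta,\dots,\lambda_k^\eta)\in\mathbb C[M]$$
annihilates $V_\eta$, while $T_k\lambda_k=\nu_k$. If a simple quotient $I/I'$ were a composition factor of $V_\eta$, every $T_k$ would annihilate it. All $\nu_k$ would then lie in $I'$, contradicting Step 1.

List the composition factors of $V_\theta$ and of all $V_\eta$ with $\eta\in\Theta$, $\eta\not\subseteq\theta$. There are at most $Cn$ of them, and there are at most $q$ marked isomorphism types. Apply Lemma 2 to each marked type against all listed factors of other types, and add the results. We obtain $T\in\mathbb C[M]$ with $\|T\|\le2^{C\log^3n}$ that acts as the identity on the marked factors and as zero on the other listed factors. In particular, $T^q$ annihilates each of these $V_\eta$.

*Step 5: constructing the measure.* The image of $\mathbb C[M]$ in $\operatorname{End}(V_\theta)$ contains an idempotent that acts as $T$ does on the composition factors of $V_\theta$. One example is the spectral projection of $T$ for the eigenvalue $1$.

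There are finitely many possibilities for the subspace $I$ and for the transformation monoid induced on $R/\theta$. For each possibility, fix one such idempotent $E$, independently of $T$. Then $E$ is represented by some $e\in\mathbb C[M]$ with $\|e\|\le C$. Put
$$Z:=1-(1-eT^qe)^q.$$
This element annihilates every $V_\eta$ with $\eta\in\Theta$, $\eta\not\subseteq\theta$, and $\|Z\|\le2^{C\log^3n}$.

On $V_\theta$, the operator $Q:=E-ET^qE$ is zero on all composition factors, so $Q^q=0$. Also, $Q=EQE$. Therefore
$$(1-ET^qE)^q=((1-E)+Q)^q=1-E,$$
and $Z$ acts on $V_\theta$ as $E$.

The subspace $\sum_{g\in M}gEI$ is a submodule of $I$. If it were proper, $E$ would annihilate a simple quotient of $I$, although it acts as the identity on marked factors. Hence this submodule equals $I$. Using the finiteness of the possibilities once more, we can write
$$\lambda=\sum_s g_sE\lambda'_s,\qquad g_s\in M,\quad\lambda'_s\in I,\quad\sum_s\|\lambda'_s\|_1\le C\|\lambda\|_1.$$

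Lift each $\lambda'_s$ to a measure $\mu_s$ on $R$ of the same norm, by choosing one representative in each $\theta$-class. The real part of $\sum_s g_sZ\mu_s$ satisfies (3). ∎

**Theorem 4.** *Let $\Gamma$ be a Taylor language. For every nonempty solution set $R\subseteq D^n$ of a $\Gamma$-system with $n\ge2$, and every separable $f$,*
$$\operatorname{osc}_Rf\le U_R(f)\le\kappa(n)\operatorname{osc}_Rf,$$
*where $\kappa(n)=2^{C\lceil\log_2n\rceil^3}$. If $\Gamma$ has a near-unanimity polymorphism, one can take $\kappa(n)=Cn$. In both cases, $C$ is a positive integer depending only on $\Gamma$.*

*Proof.* Only the second inequality remains. Identify $\mathbb R^{R/\theta}$ with the space $W_\theta$ of functions on $R$ that are constant on $\theta$-classes. For the standard inner product on $\mathbb R^{R/\theta}$, the space $I_\theta$ is the orthogonal complement of $\sum_{\alpha\supsetneq\theta}W_\alpha$. Induction on the number of classes gives $W_\theta=\sum_{\alpha\supseteq\theta}I_\alpha$.

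As functions on $R$, write $f_i=\sum_{\alpha\supseteq\theta_i}f_{i,\alpha}$ with $f_{i,\alpha}\in I_\alpha$. Put $F_\alpha:=\sum_{i:\,\theta_i\subseteq\alpha}f_{i,\alpha}$, so that $f=\sum_{\alpha\in\Theta}F_\alpha$.

For each $\alpha\in\Theta$, choose an index $i(\alpha)$ with $\theta_{i(\alpha)}\subseteq\alpha$. On $R$, the function $f_{i,\alpha}$ is determined by $u_i$ and also by $u_{i(\alpha)}$. Thus (2) permits moving it from coordinate $i$ to coordinate $i(\alpha)$. Define
$$\Sigma_k:=\sum_{\theta\in\Theta:\ |R/\theta|\ge k}\|F_\theta\|_\infty.$$
The congruence with one class contributes only a constant, so making all these moves gives $U_R(f)\le2\Sigma_2$.

Let $\theta\in\Theta$ have at least two classes, and apply Lemma 3 with $\lambda=F_\theta$. The resulting measure $\mu$ has total mass zero. Hence $|\langle f,\mu\rangle|\le\|\mu\|_1\operatorname{osc}_Rf$. By (3),
$$\langle f,\mu\rangle=\|F_\theta\|_2^2+\sum_{\eta\in\Theta:\ \eta\subsetneq\theta}\langle F_\eta,\mu\rangle,$$
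where the norms of $F_\theta$ are taken on $R/\theta$. Since $\|\mu\|_1\le qB\|F_\theta\|_\infty$ and $\|F_\theta\|_2\ge\|F_\theta\|_\infty$, we obtain
$$\|F_\theta\|_\infty\le qB\Big(\operatorname{osc}_Rf+\sum_{\eta\in\Theta:\ \eta\subsetneq\theta}\|F_\eta\|_\infty\Big).$$

Sum this over all $\theta$ with at least $k\ge2$ classes. Every $\eta$ on the right has at least $k+1$ classes and occurs at most $q^q$ times. Therefore
$$\Sigma_k\le CB\,(n\operatorname{osc}_Rf+\Sigma_{k+1}).$$
As $\Sigma_{q+1}=0$, it follows that $\Sigma_2\le CB^qn\operatorname{osc}_Rf$. The two values of $B$ in Lemma 3 give the two claims. ∎

The case $\operatorname{osc}_Rf=0$ says that the linear identities on $R$ follow from identities in two variables. This is the degree-one case of the result in [8]. Theorem 4 shows that the same holds for approximate identities, with a loss that does not depend on the coefficients.

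### 4.2 MILP-Oracle Computable Lower Bounds

We now add a penalty to the objective of [**SLR**]:
$$\beta_L:=\min\Big\{\mathbf a^\top\mathbf x+f(\mathbf u)+\frac{U_{R(\mathbf x)}(f)}{\kappa(n)}:\ \mathbf x\in X,\ \mathbf u\in R(\mathbf x)\Big\}.\tag{5}$$

**Theorem 5.** *For every Taylor language $\Gamma$, the bound (5) is MILP-oracle computable and closes a fraction $1/\kappa(n)$ of the gap on $\mathcal C(\Gamma)$. This fraction is $2^{-O(\log^3n)}$ in general, and $\Omega(1/n)$ if $\Gamma$ has a near-unanimity polymorphism.*

*Proof.* Given $\mathbf x$, we find all one- and two-variable projections of $R(\mathbf x)$ by adding singleton constraints and applying F3. We then solve (2). Thus the objective of (5) can be evaluated in polynomial time. Its minimum is MILP-oracle computable, as in the proof of Theorem 3.

Put
$$\omega(\mathbf x):=\operatorname{osc}_{R(\mathbf x)}f,\qquad r(\mathbf x):=\mathbf a^\top\mathbf x+\min_{R(\mathbf x)}f-z_{SLR}\ge0.$$
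Then $z^*-z_{SLR}=\min_{\mathbf x\in X}\{r(\mathbf x)+\omega(\mathbf x)\}$. By Theorem 4,
$$\frac{r(\mathbf x)+\omega(\mathbf x)}{\kappa(n)}\le r(\mathbf x)+\frac{U_{R(\mathbf x)}(f)}{\kappa(n)}\le r(\mathbf x)+\omega(\mathbf x).$$
Minimizing over $\mathbf x\in X$ proves the claim. ∎

The min-max structure is essential here. For an intermediate language, use Lemma 1(a) and (1). Let the follower maximize $F$, but charge the leader only the indicator of $u_v\in\phi^{-1}(1)$, with ties resolved in the leader's favor. The SLR value is then $0$, and it is tight exactly for the "yes" instances of QSAT$_2$. So for general objectives, the lower bound is again provably best unless $\Delta_2^P=\Sigma_2^P$.

### 4.3 Limits of the Improvement

We use two known gap theorems.

**F5** (Ko and Lin; see [12]). For some $\varepsilon_0>0$, it is $\Sigma_2^P$-hard to distinguish the following cases for a 3-CNF formula $\psi(\boldsymbol\xi,\boldsymbol\zeta)$ with $m$ clauses. In the first, some $\boldsymbol\xi$ leaves at most $(1-\varepsilon_0)m$ clauses simultaneously satisfiable. In the second, $\psi(\boldsymbol\xi,\cdot)$ is satisfiable for every $\boldsymbol\xi$.

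**F6** ([26]). For each $\varepsilon>0$, a polynomial-time reduction maps a 3-CNF formula to a graph with $\nu\ge2$ vertices. Its stability number is at least $\nu^{1-\varepsilon}$ if the formula is satisfiable, and at most $\nu^\varepsilon$ otherwise.

**Theorem 6.** *Assume $\Delta_2^P\ne\Sigma_2^P$.*

*(a) For every intermediate language $\Gamma$, there is $\gamma<1$ such that no MILP-oracle computable bound closes a fraction $\gamma$ of the gap on $\mathcal C(\Gamma)$.*

*(b) For the stable set language and every fixed $\delta\in(0,1)$, no MILP-oracle computable bound closes a fraction $n^{-1+\delta}$ of the gap. This holds even with $\mathbf a=\mathbf 0$ and unit weights.*

*Proof.* (a) Combine Lemma 1(b) with the leader constraints (1). Then $z_{SLR}\ge-Cm$. In the first case of F5, any valid lower bound is at most $(1-\varepsilon_0)m$. In the second case, $z^*=m$, and a bound that closes a fraction $\gamma$ is at least
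$$m-(1-\gamma)(C+1)m.$$
Such a bound distinguishes the two cases once $1-\gamma<\varepsilon_0/(C+1)$.

(b) Fix an integer $K\ge4/\delta$ and put $\varepsilon:=1/K$. Given an instance $\psi$ of QSAT$_2$, apply F6 to $\psi(\boldsymbol\xi,\cdot)$. Let $N$ be a polynomial upper bound, valid for all $\boldsymbol\xi$, on the number $\nu$ of vertices produced. Set $n:=N^K$.

We first make the number of vertices independent of $\boldsymbol\xi$. Take the largest $k$ with $\nu^k\le n$, so that $\nu^k>n^{1-\varepsilon}$. Form the $k$-th lexicographic power of the graph, which raises the stability number to the power $k$. Then add vertices adjacent to all others until there are $n$ vertices. The resulting graph $G_{\boldsymbol\xi}$ has stability number at least $n^{1-2\varepsilon}$ if $\psi(\boldsymbol\xi,\cdot)$ is satisfiable, and at most $n^\varepsilon$ otherwise.

A Boolean circuit, constructible from $\psi$ in polynomial time, computes the adjacency matrix of $G_{\boldsymbol\xi}$ from $\boldsymbol\xi$. Let the leader's variables be the inputs and gates of this circuit, with linear inequalities enforcing each gate. The output for the pair $\{i,j\}$ activates $u_i+u_j\le1$. Take $\mathbf a=\mathbf 0$ and $f(\mathbf u)=\sum_iu_i$.

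Then $z_{SLR}=0$, and $z^*$ is the smallest stability number among the graphs $G_{\boldsymbol\xi}$. On a "yes" instance, any valid lower bound is at most $n^\varepsilon$. On a "no" instance, a bound that closes a fraction $n^{-1+\delta}$ is at least $n^{\delta-2\varepsilon}\ge n^{2\varepsilon}$. Such a bound therefore decides QSAT$_2$. ∎

Thus the exponent in the near-unanimity case of Theorem 5 is optimal. The next example shows that part (a) cannot be extended to every constant $\gamma>0$.

**Example 1 (an intermediate language for which a quarter of the gap can be closed).** Let $D=\{-1,1\}^2$, so that each variable holds two signs. Besides equality and the singletons, allow the constraints that equate a sign of one variable with a sign of another, or of the same, variable.

Signwise majority is a cyclic polymorphism. On the other hand, store the pairs $(\sigma_i,\sigma_j)$, $1\le i\le j\le3$, and maximize $-\sigma_1\sigma_2-\sigma_2\sigma_3-\sigma_1\sigma_3$. Projecting onto the variables $(\sigma_i,\sigma_i)$ gives the not-all-equal relation on a two-element set. Together with the singletons, this relation admits no cyclic polymorphism. Hence the language is intermediate.

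For a given $\mathbf x$, merge the equal signs, substitute the fixed ones, and homogenize with one extra sign. Up to an additive constant, the values of $f$ are then those of a form $\boldsymbol\sigma^\top\mathbf A\boldsymbol\sigma$ on unconstrained signs, where $\mathbf A$ is symmetric with zero diagonal. Let $\|\mathbf A\|$ be the maximum of $\boldsymbol\sigma^\top\mathbf A\boldsymbol\tau$ over sign vectors. Then
$$\|\mathbf A\|\le\omega(\mathbf x)\le2\|\mathbf A\|.$$
For the left inequality, note that $\boldsymbol\sigma^\top\mathbf A\boldsymbol\tau$ is the difference of the values of the form at $(\boldsymbol\sigma+\boldsymbol\tau)/2$ and $(\boldsymbol\sigma-\boldsymbol\tau)/2$. The form is multilinear, so it attains its extrema over the cube at sign vectors.

By Grothendieck's inequality, semidefinite programming computes in polynomial time a number between $\|\mathbf A\|/2$ and $\|\mathbf A\|$; see [1]. This number lies between $\omega(\mathbf x)/4$ and $\omega(\mathbf x)$. Used as the penalty in (5), it closes a quarter of the gap.

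The final example shows that the linear factor in Theorem 4 does not extend to all Taylor languages.

**Example 2 (Horn constraints).** Let $L$ be a lattice with $n\ge2$ elements, least element $\hat0$ and Möbius function $\mu_L$. Take binary variables $u_b$, $b\in L$, with the Horn constraints
$$u_{\hat0}=1,\qquad u_c\le u_b\ \ (b\le c),\qquad u_b+u_c-1\le u_{b\vee c}.$$
The solutions are the indicator vectors of the sets $\{b:b\le c\}$, $c\in L$.

On these solutions, $f=\sum_b\mu_L(\hat0,b)u_b$ equals $1$ for $c=\hat0$ and $0$ otherwise. Thus $\operatorname{osc}_Rf=1$. The coordinate functions are linearly independent on $R$, so (2) cannot change the coefficient of any $u_b$ with $b\ne\hat0$. Hence
$$U_R(f)=\sum_{b\ne\hat0}|\mu_L(\hat0,b)|.$$

The lattice of subspaces of $\mathbb F_2^d$ has $n=2^{d^2/4+O(d)}$ elements, and $|\mu_L(\hat0,\hat1)|=2^{d(d-1)/2}$ [21, Chapter 3]. Therefore the factor in Theorem 4 must be at least $n^{2-o(1)}$ on these instances. Moreover, a polynomial factor for Horn constraints would imply a polynomial bound on the Möbius function of every $n$-element lattice. We know of no such bound.

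## 5 Conclusion

For min-max IBLPs over finite languages with equality and constants, we have located the exact boundary of the MILP-oracle impossibility results of [15], assuming $\Delta_2^P\ne\Sigma_2^P$. The upper bound is provably best precisely when the follower's optimization problem is NP-hard. The lower bound is provably best precisely when the follower's feasibility problem is NP-hard. Between these two thresholds, the bilevel problem remains $\Sigma_2^P$-hard, yet a fraction of the gap that does not depend on the coefficients can always be closed.

We have determined this fraction up to a factor $n^{o(1)}$ for stable set constraints, and up to a constant factor in Example 1. We have not determined it for every intermediate language. In particular, it remains open whether an inverse-polynomial fraction can be closed for Horn constraints. Follower constraints of unbounded arity, such as those of the bilevel knapsack problems in [7], lie outside this classification.
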